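# Attainable flow distributions and a square law for floods in cost-constrained control of supCBI streamflow

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yoshioka et al. regulated a jump-driven mixed moving average streamflow (a supCBI process) by linear feedback under a mean-square cost constraint. They found variance bounds that hold at every cost and suggested that a nonlinear controller might remove them. We study what arbitrary non-anticipative controllers can achieve at finite cost, assuming that the reversion rates have all positive moments.

Without self-excitation, a law $p$ can be imposed on the discharge if and only if the $\chi^2$ divergence of $p*\eta$ from $p$ is finite, where $\eta$ is the integrated tail law of the jumps. With self-excitation, this condition is necessary but not always sufficient. A finite Rényi divergence of any order above two is then sufficient, provided that the jumps have all moments.

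For the tempered stable Lévy measure $z^{-1-c_1}e^{-c_2z}\mathrm dz$, every positive mean and variance is attainable, but floods remain an obstruction. With a prescribed mean and strictly feasible bounds on variance and cost, the least probability of exceeding $x$ is asymptotic to a constant times $x^{-2-2c_1}e^{-2c_2x}$. Linear controllers cannot go below order $x^{-3-c_1}e^{-c_2x}$. Adding one explicit nonlinear term to the linear feedback approaches the doubled exponent, with an arbitrarily small change in variance and cost.

## 1. Introduction

### 1.1 Background

River discharge rises abruptly and recedes on many time scales. A superposition of continuous-state branching processes with immigration, called a supCBI process, describes both features [2]. Yoshioka, Tanaka, Yoshioka and Hashiguchi [1] controlled this process by adding or abstracting water, with a bound on the mean square of the control rate. For their family of linear feedbacks, the variance stays between two positive constants whatever the budget [1, Proposition 5]. Their Remark 2 notes that a prescribed level of variability may therefore be infeasible, and proposes nonlinear control as a possible remedy.

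Related work treats linear–quadratic control with full information [3] and steering to a terminal target [4]. These problems also concern second moments. A river manager usually cares about the whole flow duration curve, that is, the stationary law of the discharge, and especially about its upper tail.

Stationary laws under a *given* release rule are classical in storage theory [5, 6]. Kohatsu-Higa and Yamazato [7] gave submultiplicative moment tests in that setting. For Lévy input, Eliazar and Klafter [8] proposed a drift that produces a target law. Oechsler [9] proved invariance of the target for compound Poisson input and regular densities with exponential tails. These results do not decide which laws are compatible with a cost constraint, and their input is not self-exciting.

### 1.2 Objective and contribution

We ask how far the results of [1] can be improved when the form of the controller is unrestricted.

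- **Proposition 2** characterizes the attainable laws exactly when there is no self-excitation. With self-excitation and jumps having all moments, it gives necessary and sufficient conditions separated by an arbitrarily small increment in a Rényi order. An example shows that the increment cannot be dropped.
- **Propositions 3 and 4** give an explicit nonlinear feedback and the best possible moments and tail exponents for several classes of jumps.
- **Propositions 5 and 6** concern tempered stable jumps. They give the exact asymptotics of the least flood probability and show that linear control falls short by an exponential factor.

Several tools come from earlier work. Our balance identity is an instance of the rate conservation law [10], and the drift in Lemma 2 is a time change of the one in [8, 9]. Releasing at a rate proportional to the square root of a penalty is familiar from speed scaling in queues [11]. Lacker, Shkolnikov and Zhang [12] used a reweighted law and a fixed point to prescribe the stationary marginal of a diffusion. They assumed a bounded volatility factor driven by independent noise. Here the intensity is unbounded and driven by the same jumps as the discharge, and we need a different fixed-point construction.

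Section 2 defines the model, Section 3 states the results, and Section 4 applies them to the fitted model of [1]. The proofs are in Appendix A.

## 2. Mathematical model

### 2.1 Discharge

Let $A>0$ and $B\ge0$. Let $\nu\neq0$ be a measure on $(0,\infty)$ with moments $M_n=\int z^n\nu(\mathrm dz)$, and let $\pi$ be a probability measure on $(0,\infty)$. Throughout, we assume

$$M_1,M_2<\infty,\qquad D=1-BM_1>0,\qquad \int r^n\pi(\mathrm dr)<\infty\quad(n=-1,1,2,\dots).$$

The conditions on $\pi$ hold for the Gamma laws and for all finite Markovian lifts in [1].

We use the cluster construction. Immigrants $(s_i,r_i,z_i)$ form a Poisson process with intensity $A\,\mathrm ds\,\pi(\mathrm dr)\nu(\mathrm dz)$. Each starts an independent cluster $y_i$ with $y_i(s_i)=z_i$. The cluster decreases at speed $r_iy_i$ and jumps with intensity $Br_iy_i\,\nu(\mathrm dz)$. Set

$$Y_t=\sum_{s_i\le t}y_i(t),\qquad R_t=\sum_{s_i\le t}r_iy_i(t),\qquad \Lambda_t=A+BR_t .$$

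Then $Y$ is the stationary supCBI process. For finitely supported $\pi$, the branching property identifies it with the Markovian lift of [1]. It satisfies $\mathrm dY=-R\,\mathrm dt+\mathrm dL$, where $L$ is an increasing pure-jump process with jump intensity $\Lambda_t\nu(\mathrm dz)$.

By Campbell's formula, the $n$th cumulant of $R_0$ is $Am_n\int r^{n-1}\pi(\mathrm dr)$, where

$$nDm_n=M_n+B\sum_{j=2}^n\binom njM_jm_{n-j+1}.$$

Thus $\Lambda_0\in L^n$ whenever $M_n<\infty$, and

$$\bar\Lambda=\mathbb E\Lambda_0=\frac AD,\qquad \mathbb ER_0=\frac{AM_1}D,\qquad \sigma^2=\operatorname{Var}R_0=\frac{AM_2}{2D^2}\int r\,\pi(\mathrm dr).$$

The covariance of $R_0$ and $R_t$ is obtained by inserting $e^{-Drt}$ in the last integral, so it tends to zero.

### 2.2 Controller design

A *controller* is a locally absolutely continuous process $C$ that is jointly stationary with the input and non-anticipative. The latter means that, for each $t$, the path of $C$ up to $t$ is conditionally independent of the input given the history $\mathcal F_t$ of all clusters. The controller may therefore observe all hidden variables and may randomize. With $c=\dot C$ and a constant baseflow $\underline Q$, the discharge is

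$$Q=C+\underline Q+Y,\qquad \mathrm dQ=(c-R)\,\mathrm dt+\mathrm dL .$$

We omit the time index in stationary expectations. Given a target $\hat Q>0$, the cost and objective of [1] are

$$K=\mathbb Ec^2,\qquad J=\mathbb E(Q-\hat Q)^2 .$$

Lemma 1 below shows that nonstationary controllers give no further long-run laws at the same average cost.

The controller of [1] is

$$c=-\rho C+u(Q+W),\qquad h=\rho-u>0. \tag{1}$$

To define general linear controllers, put mass $z$ at $(s,r)$ for each jump of size $z$ at time $s$ in a cluster of rate $r$, including initial jumps. Let $\tilde M$ be this random measure minus its compensator. It is an orthogonal martingale measure with variance measure $\bar\Lambda M_2\,\mathrm ds\,\pi(\mathrm dr)$, and

$$Y_t=\mathbb EY+\iint_{s\le t}e^{-Dr(t-s)}\tilde M(\mathrm ds,\mathrm dr).$$

A controller is *linear* if

$$C_t=\mathbb EC+\iint_{s\le t}k(t-s,r)\tilde M(\mathrm ds,\mathrm dr),$$

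where $k(\cdot,r)$ is absolutely continuous, $k(0,r)=0$, and $k,\partial_tk\in L^2(\mathrm dt\,\pi(\mathrm dr))$. Its cost is $\bar\Lambda M_2\|\partial_tk\|^2$. This class contains (1) and stable linear feedbacks of the lifted variables.

### 2.3 Optimization problem

For a probability measure $p$ on $\mathbb R$, let $K^*(p)$ be the infimum of $K$ over controllers with $Q\sim p$. We call $p$ *attainable* if $K^*(p)<\infty$. Given bounds $\bar J$ and $\bar K$, the least flood probability is

$$\Pi(x)=\inf\{\mathbb P(Q>x):\ \mathbb EQ=\hat Q,\ J\le\bar J,\ K\le\bar K\}. \tag{2}$$

The answers involve the probability measure $\eta(\mathrm dz)=M_1^{-1}\nu((z,\infty))\,\mathrm dz$ on $(0,\infty)$, together with

$$\mathcal T\varphi(x)=\int\varphi(x+z)\,\eta(\mathrm dz),\qquad \Theta(x)=M_1\eta((x,\infty)),\qquad I_s(p)=\int\Big(\frac{\mathrm d(p*\eta)}{\mathrm dp}\Big)^s\mathrm dp .$$

We set $I_s(p)=\infty$ unless $p*\eta\ll p$. The $\chi^2$ divergence of $p*\eta$ from $p$ is $I_2(p)-1$, and the Rényi divergence of order $s$ is $(s-1)^{-1}\log I_s(p)$. The letter $a$ denotes positive constants that may change from line to line.

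## 3. Solution to the optimization problem

### 3.1 Balance of level crossings

Jumps carry the discharge above a level, and only the drift can bring it back. The following result quantifies this.

***Proposition 1:*** *If $\mathbb E|c|<\infty$, then for bounded Borel $\varphi$,*

$$\mathbb E[(R-c)\varphi(Q)]=M_1\mathbb E[\Lambda\,\mathcal T\varphi(Q)]. \tag{3}$$

*If $K<\infty$, then for Borel $\varphi\ge0$,*

$$AM_1\mathbb E\,\mathcal T\varphi(Q)\le M_1\mathbb E[\Lambda\,\mathcal T\varphi(Q)]\le\|R-c\|_2\|\varphi(Q)\|_2. \tag{4}$$

*In particular, for $x\in\mathbb R$ and $z\ge0$,*

$$\mathbb P(Q>x)\ge\bigg(\frac{A\,\Theta(z)\,\mathbb P(Q>x-z)}{\|R\|_2+\sqrt K}\bigg)^2. \tag{5}$$

### 3.2 Attainable laws

Our first main result is the following.

***Proposition 2:***

*(a) Every attainable law has $I_2(p)<\infty$, and*

$$\sqrt{K^*(p)}\ge AM_1\sqrt{(I_2(p)-D^{-2})^+}-\sigma .$$

*(b) If $B=0$, then $p$ is attainable if and only if $I_2(p)<\infty$. In that case,*

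$$\Big|\sqrt{K^*(p)}-AM_1\sqrt{I_2(p)-1}\Big|\le\sigma .$$

*(c) If $B>0$, all $M_n$ are finite, and $I_s(p)<\infty$ for some $s>2$, then $p$ is attainable.*

*(d) Part (c) fails for $s=2$. Take $\pi=\delta_1$, $\nu((z,\infty))=e^{-z^2}$, and the density $p(x)\propto(1+x)^{-3/2}e^{-x^2}$ on $(0,\infty)$. Then $I_2(p)<\infty$, but $p$ is not attainable for any $0<B<1/M_1$.*

***Remark 1:*** No regularity of $p$ is assumed. The conditions do not involve $\pi$, so they are the same for short and long memory. Parts (b) and (d) show that arbitrarily weak self-excitation can change the set of attainable laws. The controllers in (b) and (c) are obtained by compactness and may be randomized.

### 3.3 A nonlinear feedback

Let $C^0$ be a controller with finite $J$ and $K$, and let $Q^0$ be its discharge. For $h>0$, a threshold $\ell$ and a function $f$, consider

$$\dot Z=-hZ+f(Q^0-Z-\ell),\qquad C=C^0-Z. \tag{6}$$

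If $C^0$ is (1) and $h=\rho-u$, then (6) reads

$$c=-\rho C+u(Q+W)-f(Q-\ell). \tag{7}$$

This feedback observes only the discharge, as required in [1].

***Proposition 3:*** *Let $f$ be nondecreasing, locally Lipschitz, and zero on $(-\infty,0]$. Suppose that, for some $m\ge2$,*

$$\Lambda\in L^m,\qquad \mathcal Tf\le a\,(1+f^{2-2/m}). \tag{8}$$

*Then (6) has a stationary non-anticipative solution $Z\ge0$, and*

$$\|Z\|_2+\|\dot Z\|_2+\|f(Q-\ell)\|_2\to0\qquad(\ell\to\infty).$$

Consequently, $J$, $K$ and the flow alteration $\mathbb EC^2$ of [1, Section 4.5] converge to their values under $C^0$. Adding the constant $\mathbb EZ$ to $C$ restores the mean. We call this step *recentering*. In (7) with $u\ne0$, it only changes $W$ and $\ell$.

***Proposition 4:*** *Write $\Phi(x)=-\log\mathbb P(Q>x)$. All controllers in this statement have finite cost.*

*(a) Let $\Psi:[0,\infty)\to[1,\infty)$ be nondecreasing with $\Psi(x+y)\le a\Psi(x)\Psi(y)$. Some controller has $\mathbb E\Psi(Q^+)<\infty$ if and only if $\int\sqrt\Psi\,\mathrm d\eta<\infty$.*

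*(b) Suppose that $-\log\nu((z,\infty))\sim bz^\gamma$ as $z\to\infty$, with $b,\gamma>0$. Put*

$$\kappa^*=2b\quad(\gamma\le1),\qquad \kappa^*=b\big(2^{1/(\gamma-1)}-1\big)^{\gamma-1}\quad(\gamma>1).$$

*Every controller has $\limsup\Phi(x)/x^\gamma\le\kappa^*$. For each $\kappa<\kappa^*$, some controller has $\liminf\Phi(x)/x^\gamma\ge\kappa$.*

*(c) Suppose that $z^*=\sup\operatorname{supp}\nu<\infty$. Every controller has $\limsup x^{-1}\log\Phi(x)\le(\log2)/z^*$. For each $\kappa<(\log 2)/z^*$, some controller has $\liminf x^{-1}\log\Phi(x)\ge\kappa$.*

*In each case, the existence statement is realized by (6) from any $C^0$ with finite $J$ and $K$, for all large $\ell$.*

For example, a finite $n$th moment of $Q^+$, $n\ge2$, can be achieved exactly when $M_{1+n/2}<\infty$.

### 3.4 The least flood probability

In this subsection, the jumps are tempered stable as in [1]:

$$\nu(\mathrm dz)=z^{-1-c_1}e^{-c_2z}\mathrm dz,\quad c_1<1,\ c_2>0,\qquad \Theta(x)\sim c_2^{-2}x^{-1-c_1}e^{-c_2x}. \tag{9}$$

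Our second main result solves (2) to leading order at a fixed budget.

***Proposition 5:*** *Assume (9), and suppose that some controller has $\mathbb EQ=\hat Q$, $J<\bar J$ and $K<\bar K$. Then*

$$\lim_{x\to\infty}\frac{\Pi(x)}{\Theta(x)^2}=\Gamma:=\inf\frac{\big(\mathbb E[\Lambda e^{c_2Q}]\big)^2}{\bar K-K}\in(0,\infty),$$

*where the infimum is over controllers with $\mathbb EQ=\hat Q$, $J\le\bar J$ and $K<\bar K$.*

***Proposition 6:*** *Assume (9) and fix $\bar J,\bar K$. There are $a,x_1>0$ such that every linear controller with $\mathbb EQ=\hat Q$, $J\le\bar J$ and $K\le\bar K$ satisfies*

$$\mathbb P(Q>x)\ge a\,x^{-2}\Theta(x)\qquad(x\ge x_1).$$

Thus nonlinear control squares the flood probability, up to polynomial factors, relative to the bound for linear control. No finite budget does better. Proposition 6 is uniform over linear controllers, so tuning one to the level $x$ does not help.

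## 4. Applications

The next result answers the question raised in [1, Remark 2].

***Proposition 7:*** *Assume (9). Every lognormal law is attainable. Hence every positive mean and variance can be achieved at finite cost with $Q>0$. A Gamma law with rate $\theta>2c_2$ is not attainable, whereas one with rate $\theta<2c_2$ and shape at least one is attainable. No normal law and no law bounded above is attainable.*

*Proof.* For a lognormal density, $-(\log p)'$ is bounded above and tends to zero at infinity. Hence $p(x-z)\le ae^{c_2z/2}p(x)$ for $x,z>0$. It follows that $p*\eta\le ap$, so all $I_s(p)$ are finite.

For a Gamma density of shape at least one,

$$\frac{p*\eta(x)}{p(x)}\le\int_0^xe^{\theta z}\eta(\mathrm dz)\le a_\varepsilon e^{((\theta-c_2)^++\varepsilon)x}$$

for each $\varepsilon>0$. If $\theta<2c_2$, this makes $I_s(p)$ finite for some $s>2$. Proposition 2(b) or (c) applies in both cases. The negative statements follow from Proposition 4(a) with $\Psi(x)=e^{\theta'x}$ and $\theta'$ slightly above $2c_2$. □

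At Point 180 of the Hii River in Period 1, the fitted parameters are $c_1=0.8127$ and $c_2=3.942\times10^{-3}$ s/m³ [1, Table C.1]. The exponential scale of the flood tail is at least $1/c_2\approx254$ m³/s under any linear controller. It is at least $1/(2c_2)\approx127$ m³/s under any finite-cost controller. Since $c_1>0$, the function $f(x)=(e^{c_2x}-1)^+$ satisfies (8) with $m=2$. Feedback (7) therefore attains the smaller scale.

The fitted mean and variance at this point are 11.9 m³/s and 504 m⁶/s². With an abstraction of 5 m³/s, an attainable Gamma law must have variance at least $6.9/(2c_2)\approx875$ m⁶/s². No Gamma target with this mean can reduce the variance, although a lognormal target can have any variance.

## 5. Conclusion

For the tempered stable model, the variance bounds of [1] belong to the chosen family of controllers. The restriction common to all controllers concerns the shape of the flow duration curve. It limits the flood exponent to twice that of the jumps, and a simple nonlinear feedback approaches this limit.

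When $B>0$, Proposition 2 does not decide every law with $I_2(p)<\infty$ and $I_s(p)=\infty$ for all $s>2$. The constant $\Gamma$ is variational rather than explicit. As in [1], jumps are instantaneous and observation is continuous. The lower bounds remain valid under further physical constraints, but the constructions do not restrict the sign of $C$, and (7) does not enforce $Q\ge0$.

## Appendix A

### A.1 Proof of Proposition 1

Let $\varphi$ be bounded and continuous, with primitive $V$. Since $Q$ has finite variation,

$$V(Q_1)-V(Q_0)=\int_0^1(c_t-R_t)\varphi(Q_t)\,\mathrm dt+\sum_{0<t\le1}\big(V(Q_t)-V(Q_{t-})\big).$$

The right-hand side is integrable. An integrable difference of identically distributed variables has mean zero, as one sees by clipping both at $\pm N$ and letting $N\to\infty$. Non-anticipativity preserves the jump intensity, and

$$\int(V(x+z)-V(x))\,\nu(\mathrm dz)=M_1\mathcal T\varphi(x).$$

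The compensation formula gives (3). Both sides of (3) are integrals of $\varphi$ against finite signed measures, so it extends to bounded Borel functions.

For (4), apply Cauchy–Schwarz to $\varphi\wedge N$, let $N\to\infty$, and use $\Lambda\ge A$. For (5), take $\varphi=1_{(x,\infty)}$ and note that $M_1\mathcal T\varphi(y)\ge\Theta(z)$ when $y>x-z$. □

### A.2 Two lemmas

The first lemma is the usual compactness argument for weak controls.

***Lemma 1:*** *A sequence of controllers with bounded costs and tight discharge laws has a subsequence converging to a controller with $K\le\liminf K_n$. The paths converge in law, locally uniformly, jointly with any random variable of the input.*

*The same conclusion holds for a non-anticipative process on $[0,\infty)$ with bounded long-run average cost and tight time-averaged discharge laws, after shifting it and the input by an independent uniform time in $[0,T]$, $T\to\infty$. The limiting cost is at most the limit superior of the average cost.*

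*Proof.* Realize the input on a Polish space. The variables $C_0^n=Q_0^n-\underline Q-Y_0$ are tight, and

$$|C^n_t-C^n_s|^2\le|t-s|\int_s^t(c^n)^2.$$

Hence the joint laws of input and path are tight. The input marginal is fixed. By approximation in $L^1$, weak convergence therefore implies convergence of $\mathbb E[\xi H(C^n)]$ for every integrable input variable $\xi$ and bounded continuous $H$.

Stationarity is an equality between such expectations. Non-anticipativity is equivalent to

$$\mathbb E\big[(\xi-\mathbb E[\xi\mid\mathcal F_t])H(C)\big]=0$$

for bounded $\xi$ and bounded continuous $H$ depending on the path up to $t$. Both properties pass to the limit. The energy $\int_0^1\dot C^2$ is lower semicontinuous under uniform convergence, which gives the cost bound.

In the second case, extend the path constantly to negative times. For fixed test functions and times, the equalities above hold with error $O(1/T)$, and the same argument applies. □

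The *weighted law* of a controller is the law of $Q$ under $\mathbb P^\Lambda=(\Lambda_0/\bar\Lambda)\mathbb P$. Since $\Lambda\ge A$, the ordinary law is at most $1/D$ times the weighted law.

Let $j_\varepsilon$ be the Cauchy density of scale $\varepsilon$. Hölder's inequality gives

$$I_s(g*j_\varepsilon)\le I_s(g)\qquad(s>1). \tag{A.1}$$

***Lemma 2:*** *(i) If $B=0$ and $I_2(g)<\infty$, some controller has law $g$ and $\sqrt K\le\sigma+AM_1\sqrt{I_2(g)-1}$.*

*(ii) Suppose that all $M_n$ are finite, $s>2$ and $I<\infty$. There is $K_0<\infty$ such that every $g$ with $I_s(g)\le I$ is the weighted law of a controller with $K\le K_0$.*

*Proof.* By (A.1) and Lemma 1, it suffices to treat $g$ of the form $g_0*j_\varepsilon$. Put $w=(g*\eta)/g$.

We first check that $w$ and $w'$ are bounded. We have $j_\varepsilon(x-z)\le4j_\varepsilon(x)$ for $0<z\le|x|/2$. For $z>|x|/2$, the density of $\eta$ is at most $4M_2/(M_1x^2)$. Hence $j_\varepsilon*\eta\le a_\varepsilon j_\varepsilon$, and $w$ is bounded. Also $|j_\varepsilon'|\le j_\varepsilon/\varepsilon$, so $w$ is $C^1$ with $|w'|\le2w/\varepsilon$.

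Take $Q_0\sim g$ independent of the input and solve

$$\mathrm dQ=-M_1\Lambda\,w(Q)\,\mathrm dt+\mathrm dL,\qquad\text{that is,}\qquad c=R-M_1\Lambda\,w(Q).$$

Change time by the inverse of $\tau_t=\int_0^t\Lambda$. The jump measure then has deterministic compensator $\mathrm dt\,\nu(\mathrm dz)$. It is therefore Poisson and independent of the initial state [13, Theorem II.4.8].

The time-changed process $\tilde Q$ is Markov, with generator $\mathcal LV=M_1(\mathcal TV'-wV')$ on $C_b^1$. The definition of $w$ gives $\int\mathcal LV\,\mathrm dg=0$. The semigroup $P_t$ preserves $C_b^1$, because the noise is additive and $w'$ is bounded and continuous. Thus the continuous function $t\mapsto\int P_tV\,\mathrm dg$ has right derivative $\int\mathcal LP_tV\,\mathrm dg=0$. It follows that $\tilde Q_t\sim g$ for all $t\geq0$.

Since the covariance of $R$ tends to zero, $\tau_T/T\to\bar\Lambda$ in $L^2$. For bounded Borel $\varphi$, we obtain

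$$\frac1T\,\mathbb E\int_0^T\Lambda\,\varphi(Q)\,\mathrm dt=\frac1T\,\mathbb E\int_0^{\tau_T}\varphi(\tilde Q)\,\mathrm dt\longrightarrow\bar\Lambda\int\varphi\,\mathrm dg. \tag{A.2}$$

As $\Lambda\ge A$, the time-averaged discharge laws are tight.

If $B=0$, then $Q_t\sim g$, $\mathbb Ec_t=0$ and $\|c_t\|_2\le\sigma+AM_1\sqrt{I_2(g)-1}$. In general, Hölder's inequality and (A.2) with $\varphi=w^s$ give

$$\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T\Lambda^2w(Q)^2\,\mathrm dt\le\big(\mathbb E\Lambda^{(2s-2)/(s-2)}\big)^{1-2/s}\big(\bar\Lambda I_s(g)\big)^{2/s}.$$

Lemma 1 now yields the required stationary controllers. □

### A.3 Proof of Proposition 2

**(a) and (b).** By (4), $\varphi\mapsto\int\varphi\,\mathrm d(p*\eta)$ is bounded on $L^2(p)$. Hence $p*\eta\ll p$ and $AM_1\sqrt{I_2(p)}\le\|R-c\|_2$. Taking $\varphi=1$ in (3) gives $\mathbb Ec=0$. Therefore

$$\|R-c\|_2^2\le(AM_1/D)^2+(\sigma+\sqrt K)^2.$$

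This proves (a). Together with Lemma 2(i), it proves (b).

**(c).** Lemma 2 prescribes the weighted law. We find a weighted law whose ordinary law is $p$ by a fixed point in quantile coordinates.

Suppose that $I_{s_0}(p)\le I_0$ with $s_0>2$. The cost bound below depends on $p$ only through $I_0$. By (A.1) and Lemma 1, we may therefore assume that $p$ has a positive continuous density. Let $F$ be its distribution function. Choose $s\in(2,s_0)$ and an integer $m>s$ so large that

$$s_1=\frac{s(m-1)}{m-s}\le s_0.$$

Put $\beta=\mathbb E(\Lambda/\bar\Lambda)^m$.

*Step 1: the domain.* Let $\mathcal H$ consist of the absolutely continuous functions $H$ on $[0,1]$ with

$$H(0)=0,\qquad H(1)=1,\qquad 0\le H'\le1/D,\qquad \int_0^1(H')^{1-m}\le\beta .$$

This set contains the identity and is convex. It is compact in $C[0,1]$, by the Lipschitz bound and weak lower semicontinuity of the convex integral.

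Each $H\in\mathcal H$ has $H'>0$ almost everywhere, so its inverse is absolutely continuous. The distribution function $G_H=H^{-1}\circ F$ has density $g_H=\lambda p$, where $\lambda=1/H'(G_H)$. Moreover,

$$\lambda\ge D,\qquad \int\lambda^mp=\int_0^1(H')^{1-m}\le\beta .$$

*Step 2: a uniform cost bound.* By Hölder's inequality,

$$g_H*\eta\le\big((\lambda^mp)*\eta\big)^{1/m}(p*\eta)^{1-1/m}.$$

Using $g_H\ge Dp$ and Hölder's inequality again,

$$I_s(g_H)\le D^{1-s}\beta^{s/m}I_{s_1}(p)^{1-s/m}\le D^{1-s}\beta^{s/m}I_0 .$$

By Lemma 2(ii), there is one $K_0$ such that each $g_H$ is the weighted law of a controller with $K\le K_0$.

*Step 3: the correspondence.* Consider all controllers with weighted law $g_H$ and $K\le K_0$. Let $\mathcal S(H)$ be the set of distribution functions of $U=G_H(Q)$ under $\mathbb P$ for these controllers. This set is nonempty. It is convex, because controllers can be mixed by an independent coin.

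Under $\mathbb P^\Lambda$, the variable $U$ is uniform. Its density under $\mathbb P$ is therefore

$$d(t)=\mathbb E^\Lambda[\bar\Lambda/\Lambda\mid U=t]\le1/D.$$

Conditional Jensen gives $\int d^{1-m}\le\mathbb E^\Lambda(\Lambda/\bar\Lambda)^{m-1}=\beta$. Thus $\mathcal S(H)\subset\mathcal H$.

The graph of $\mathcal S$ is closed. Indeed, let $H_n\to H$ and $\tilde H_n\to\tilde H$, with $\tilde H_n\in\mathcal S(H_n)$. Then $H_n^{-1}\to H^{-1}$ and $G_{H_n}\to G_H$ uniformly. The discharge laws of the corresponding controllers are bounded by $g_{H_n}/D$, so they are tight. Lemma 1 gives a limiting controller with $K\le K_0$ and weighted law $g_H$. Under it, $G_H(Q)$ has distribution function $\tilde H$.

*Step 4: the fixed point.* A correspondence from a nonempty compact convex subset of a Banach space to itself has a fixed point if its graph is closed and its values are nonempty and convex [14]. Take $H\in\mathcal S(H)$. For a corresponding controller, $G_H(Q)$ has distribution function $H$. Hence $F(Q)=H(G_H(Q))$ is uniform, and $Q\sim p$.

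**(d).** Completing the square gives $p*\eta(x)\le a(1+x)^{-3/2}e^{-x^2/2}$ for $x>0$. Thus

$$I_2(p)\le a\int_0^\infty(1+x)^{-3/2}\mathrm dx<\infty.$$

Suppose that a finite-cost controller has law $p$. Here $R=Y$ and $\Lambda=A+BY$. Put $\varphi(x)=e^{x^2/2}$, which belongs to $L^2(p)$. For $y\ge0$,

$$M_1\mathcal T\varphi(y)=e^{y^2}\int_0^\infty e^{-(z-y)^2/2}\mathrm dz\ge\varphi(y)^2 .$$

Since $B>0$, (4) yields $\mathbb E[Y\varphi(Q)^2]<\infty$.

Let $V(x)=\int_0^x\varphi$, so that $0\le V\le a\varphi$ on $[0,\infty)$. The stationary process $\Xi=V(Q)\sqrt Y$ is integrable. Its drift $(c-Y)\varphi(Q)\sqrt Y-\Xi/2$ is integrable by Cauchy–Schwarz. Its jumps are nonnegative, so their sum over a unit interval has finite expectation.

A jump of size $z$ from $Q=y$ increases $\Xi$ by at least $\sqrt z\,(V(y+z)-V(y))$. Furthermore,

$$\int\sqrt z\,(V(y+z)-V(y))\,\nu(\mathrm dz)\ge\int_0^\infty\sqrt t\,e^{-t^2}\varphi(y+t)\,\mathrm dt\ge a\sqrt y\,e^{y^2}.$$

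The compensation formula and $\Lambda\ge A$ imply $\mathbb E[\sqrt Q\,e^{Q^2}]<\infty$. This contradicts $\int_0^\infty\sqrt x\,(1+x)^{-3/2}\mathrm dx=\infty$. □

### A.4 Proof of Proposition 3

Let $\phi$ be any nondecreasing, locally Lipschitz function that vanishes on $(-\infty,\ell]$. Solve $\dot Z=-hZ+\phi(Q^0-Z)$ from $Z_{t_0}=0$. The solution is nonnegative, and $e^{ht}Z_t$ increases only while $Z_t<Q_t^0-\ell$. Therefore

$$0\le Z_t\le S_t:=\sup_{s\le t}e^{-h(t-s)}(Q^0_s-\ell)^+ .$$

We have $\sup_{[0,1]}Q^0\le Q^0_1+\int_0^1(R+|c^0|)$, and the right-hand side is in $L^2$. Summing over unit intervals shows that $S_0\in L^2$ and that $\|S_0\|_2\to0$ as $\ell\to\infty$.

By comparison, the solutions increase as $t_0\to-\infty$. Their limit is a stationary non-anticipative solution. For $Q=Q^0-Z$, stationarity gives $\mathbb E\phi(Q)=h\mathbb EZ<\infty$. Thus (3) applies with $c=c^0+hZ-\phi(Q)$.

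Write $\phi_N=\phi\wedge N$. Since $\phi(Q)$ vanishes outside $\{Q^0>\ell\}$, we obtain

$$\|\phi_N(Q)\|_2^2\le M_1\mathbb E[\Lambda\,\mathcal T\phi_N(Q)]+\varepsilon_\ell\|\phi_N(Q)\|_2, \tag{A.3}$$

where

$$\varepsilon_\ell=\big\|(|c^0|+hS)1_{\{Q^0>\ell\}}\big\|_2\to0\qquad(\ell\to\infty).$$

Now take $\phi=f(\cdot-\ell)$ and $N\ge1$, and assume $a\ge1$ in (8). Since $\mathcal T\phi_N\le N$, condition (8) gives $\mathcal T\phi_N\le a(1+\phi_N^{2-2/m})$. Also $\mathcal T\phi_N(Q)\le\mathcal Tf(Q^0-\ell)$. With $X=\|\phi_N(Q)\|_2$, (A.3) and Hölder's inequality yield

$$X^2\le M_1\mathbb E\big[\Lambda\min\{a,\mathcal Tf(Q^0-\ell)\}\big]+aM_1\big\|\Lambda1_{\{Q^0>\ell\}}\big\|_mX^{2-2/m}+\varepsilon_\ell X .$$

By dominated convergence, $\mathcal Tf(y)\to0$ as $y\to-\infty$. Hence all three coefficients tend to zero as $\ell\to\infty$, independently of $N$. It follows that $\sup_NX\to0$, that is, $\|f(Q-\ell)\|_2\to0$. The remaining claims follow from $Z\le S$ and (6). □

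### A.5 Proof of Proposition 4

**(a).** If $\mathbb E\Psi(Q^+)<\infty$, apply (4) to $\varphi(x)=\sqrt{\Psi(x^+)}$. Then $\mathcal T\varphi(y)<\infty$ for some $y$. Since $\Psi(z)\le a\Psi(|y|)\Psi((y+z)^+)$, we get $\int\sqrt\Psi\,\mathrm d\eta<\infty$.

Conversely, assume this integral is finite and put

$$f(x)=\int_{(x-1)^+}^{x^+}\sqrt{\Psi(y)}\,\mathrm dy.$$

Then $f(x)\le\sqrt{\Psi(x^+)}\le a(1+f(x))$, and submultiplicativity gives $\mathcal Tf\le a(1+f)$. Proposition 3 applies with $m=2$. Finally, $\Psi(Q^+)\le a_\ell(1+f(Q-\ell)^2)$.

**(b).** Iterating (5) shows that $\Phi$ is finite everywhere. Since $\Theta(z)\ge\nu((z+1,\infty))$, (5) also gives

$$\Phi(x)\le2\Phi(x-z)+(2b+o(1))z^\gamma\qquad(z\to\infty), \tag{A.4}$$

uniformly in $x$. For $\gamma\le1$, take $z=x$ to get the upper bound. Existence follows from (a) with $\Psi(x)=e^{\kappa x^\gamma}$, $0<\kappa<2b$.

For $\gamma>1$, put $\alpha=2^{-1/(\gamma-1)}$. Then $2\alpha^\gamma=\alpha$ and $\kappa^*=2b(1-\alpha)^{\gamma-1}$. Taking $z=(1-\alpha)x$ in (A.4) gives

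$$\frac{\Phi(x)}{x^\gamma}\le\alpha\,\frac{\Phi(\alpha x)}{(\alpha x)^\gamma}+2b(1-\alpha)^\gamma+o(1).$$

The ratio is locally bounded on $(0,\infty)$, so iteration yields $\limsup\Phi(x)/x^\gamma\le\kappa^*$.

Given $0<\kappa<\kappa^*$, choose $t\in(\alpha,1)$ with $\kappa(1-t)^{1-\gamma}<2b$. Then $\zeta=t^{1-\gamma}\in(1,2)$. By convexity,

$$(x+z)^\gamma\le\zeta x^\gamma+(1-t)^{1-\gamma}z^\gamma\qquad(x,z\ge0).$$

Hence $f(x)=e^{\kappa(x^+)^\gamma/2}-1$ satisfies $\mathcal Tf\le a(1+f^\zeta)$. All $M_n$ are finite, so (8) holds with $m=2/(2-\zeta)$. Proposition 3 and Markov's inequality give the claim.

**(c).** For fixed $0<z<z^*$, (5) gives $\Phi(x)\le2\Phi(x-z)+a$. Hence $\Phi(x)\le a2^{x/z}$ for $x\ge0$. Let $z\uparrow z^*$.

For $0<\kappa<(\log2)/z^*$, put $f(x)=\exp(e^{\kappa x^+})-e$. Then $\mathcal Tf\le(f+e)^\zeta$ with $\zeta=e^{\kappa z^*}<2$. Conclude as in (b). □

### A.6 Proof of Proposition 5

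By (9), $\Theta(x-y)/\Theta(x)\to e^{c_2y}$ locally uniformly in $y$. For each $\theta'>c_2$, we also have

$$\Theta(x-y)\le ae^{\theta'y^+}\Theta(x)\qquad(x\ge0,\ y\in\mathbb R). \tag{A.5}$$

Write $\mathcal E=\mathbb E[\Lambda e^{c_2Q}]$. Jensen's inequality gives $\Gamma\ge A^2e^{2c_2\hat Q}/\bar K>0$.

*Step 1: reduction to light tails.* Fix $\theta\in(c_2,2c_2)$. Apply Proposition 3 with $f(x)=(e^{\theta x/2}-1)^+$ and recenter. This gives any controller a finite moment $\mathbb Ee^{\theta Q}$, with arbitrarily small changes in $J$ and $K$. All moments of $\Lambda$ are finite, so $\mathcal E$ becomes finite. The strict feasibility assumption therefore gives $\Gamma<\infty$.

The new discharge is at most the old one plus $\mathbb EZ$. Thus the operation multiplies a finite $\mathcal E$ by at most $e^{c_2\mathbb EZ}$, which tends to one. Before applying it, we can ensure $J<\bar J$ by mixing, with small probability, with a strictly feasible controller of finite $\mathcal E$. Consequently, the infimum defining $\Gamma$ is unchanged if we require $J<\bar J$ and $\mathbb Ee^{\theta Q}<\infty$.

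*Step 2: the upper bound.* Take such a controller $C^0$, with values $K^0$ and $\mathcal E$. By (A.5) with $\theta'<\theta$ and dominated convergence,

$$\mathbb E[\Lambda\,\Theta(x-Q^0)]\sim\mathcal E\,\Theta(x).$$

Fix $\delta>0$ and $0<\kappa<\bar K-K^0$, and put

$$v=\frac{\kappa}{e^{2c_2\delta}\,\mathcal E\,\Theta(x)}.$$

Let $\phi$ equal zero below $\ell=x-2\delta$, equal $v$ above $x-\delta$, and be linear in between. Use the construction of Section A.4 with this $\phi$ and $h=1$. Since $Q\le Q^0$,

$$M_1\mathbb E[\Lambda\,\mathcal T\phi(Q)]\le v\,\mathbb E[\Lambda\,\Theta(x-2\delta-Q^0)]\to\kappa .$$

Inequality (A.3) gives $\limsup_{x\to\infty}\|\phi(Q)\|_2^2\le\kappa$.

We have $\|Z\|_2\to0$. Also $\mathbb E[c^0\phi(Q)]\to0$, since $\phi(Q)$ is supported on $\{Q^0>\ell\}$. Hence $K\le K^0+\kappa+o(1)$, and the recentered controller is feasible for large $x$. Once $\mathbb EZ<\delta$,

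$$\Pi(x)\le\mathbb P(Q>x-\delta)\le\frac{\|\phi(Q)\|_2^2}{v^2}\le(1+o(1))\,\frac{e^{4c_2\delta}\mathcal E^2}{\kappa}\,\Theta(x)^2 .$$

Let $\delta\downarrow0$ and $\kappa\uparrow\bar K-K^0$, and minimize over $C^0$. This gives $\limsup\Pi(x)/\Theta(x)^2\le\Gamma$.

*Step 3: the lower bound.* Choose $x_n\to\infty$ and feasible controllers $C^n$ such that, with $E_n=\{Q^n_0>x_n\}$,

$$\frac{\mathbb P(E_n)}{\Theta(x_n)^2}\to\Gamma_-:=\liminf_{x\to\infty}\frac{\Pi(x)}{\Theta(x)^2}<\infty .$$

Pass to a subsequence along which $\mathbb E[(c_0^n)^21_{E_n}]\to\kappa$ and $C^n\to C$ as in Lemma 1. The variance bound gives uniform integrability, so the limit has mean $\hat Q$ and $J\le\bar J$.

The limit also satisfies $K\le\bar K-\kappa$. Indeed,

$$\mathbb E\int_0^1|c^n_t|1_{\{Q^n_t>x_n\}}\mathrm dt\le\sqrt{\bar K\,\mathbb P(E_n)}\to0 .$$

Thus the paths $\int_0^\cdot c^n_t1_{\{Q^n_t\le x_n\}}\mathrm dt$ converge in law to $C-C_0$ on $[0,1]$. Lower semicontinuity of the energy proves the bound.

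Taking $\varphi=1_{(x_n,\infty)}$ in (3), and using $\|R_01_{E_n}\|_2\to0$, we get

$$\mathbb E[\Lambda\,\Theta(x_n-Q^n)]\le\big(\sqrt\kappa+o(1)\big)\sqrt{\mathbb P(E_n)} .$$

Divide by $\Theta(x_n)$. Fatou's lemma for the convergence in law of $(\Lambda,Q^n)$ gives

$$0<\mathbb E[\Lambda e^{c_2Q}]\le\sqrt{\kappa\,\Gamma_-}.$$

Hence $\kappa>0$ and $K<\bar K$. Therefore $\Gamma_-\ge(\mathbb E[\Lambda e^{c_2Q}])^2/(\bar K-K)\ge\Gamma$. □

### A.7 Proof of Proposition 6

Put $\psi(t,r)=e^{-Drt}+k(t,r)$, so that

$$Q_0=\hat Q+\iint_{s\le0}\psi(-s,r)\,\tilde M(\mathrm ds,\mathrm dr).$$

The cost bound reads $\|\partial_tk\|^2\le\bar K/(\bar\Lambda M_2)$. By Markov's inequality, there are constants $r_0,a_0$, independent of the controller, such that the set

$$\mathcal R=\Big\{r\le r_0:\ \int_0^\infty(\partial_tk(t,r))^2\mathrm dt\le a_0^2\Big\}$$

has $\pi(\mathcal R)\ge1/2$. For $x\ge1$, $r\in\mathcal R$ and $0\le t\le x^{-2}$, Cauchy–Schwarz gives

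$$|\psi(t,r)-1|\le a_1/x,\qquad a_1=r_0+a_0 .$$

Put $x_0=2\sqrt{\bar J}+2a_1+1$. Call an immigrant *special* if

$$-x^{-2}<s<0,\qquad r\in\mathcal R,\qquad x+x_0<z<x+x_0+1 .$$

The number $N$ of special immigrants is Poisson. By (9), its mean $\mu_x$ lies between two constant multiples of $x^{-2}\Theta(x)$ for large $x$.

The measure $\tilde M$ is additive over clusters, apart from a deterministic term. We can therefore write $Q_0=Q'+\sum_{i=1}^N\xi_i$, where $Q'$ is independent of the special clusters. Each $\xi_i$ is $z_i\psi(-s_i,r_i)$ plus the integral of $\psi$ against the compensated later jumps of its cluster.

For large $x$, conditionally on the immigrant, $\xi_i$ has mean at least

$$z_i(1-a_1/x)\ge x+2\sqrt{\bar J}+1.$$

Its conditional variance is at most $(1+a_1/x)^2BM_2r_0z_ix^{-2}=O(1/x)$. Thus $\xi_i>x+2\sqrt{\bar J}$ with conditional probability at least $1/2$.

Since $Q'=Q_0$ on $\{N=0\}$ and $\hat Q>0$, Chebyshev's inequality gives

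$$\mathbb P\big(Q'\ge-2\sqrt{\bar J}\big)\ge\tfrac34-\mu_x\ge\tfrac12 .$$

By independence,

$$\mathbb P(Q_0>x)\ge\tfrac14\mathbb P(N=1)=\tfrac14\mu_xe^{-\mu_x}\ge a\,x^{-2}\Theta(x).$$

All constants, and the lower threshold for $x$, are independent of the controller. □
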